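# Additional actions compensate for observation noise in memoryless planning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a discounted partially observable Markov decision process whose observation channel is within $\epsilon$ of a channel in which each observation is compatible with at most $d$ world states. It is known that some memoryless policy with $d$ actions per observation loses $O(x)$ against the best memoryless policy, where $x=\epsilon/(1-\gamma)$. We show that $m$ additional actions reduce the loss to
$$O\Big((x+x^2)\,\frac{\sqrt{\min\{d,m\}}}{m}\,\ln(e+d/m)\Big),$$
whatever the numbers of states, observations and actions. For bounded $d$, the worst-case loss has exact order $\min\{1,(x+x^2)/m\}$. For $x\le1$ and $d\le m\le d^{O(1)}$, it has exact order $x\sqrt d/m$.

**Keywords:** POMDPs, memoryless stochastic policy, sparse policy, Carathéodory's theorem

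## 1 Introduction

In a partially observable Markov decision process (POMDP), a memoryless agent may have to randomize. The amount of randomization is limited by the observation channel: an observation that is compatible with $d$ world states requires at most $d$ actions (Montúfar and Rauh, 2017; see also Montúfar et al., 2015; Müller and Montúfar, 2022). Rauh et al. (2021) extended this to channels that have this property up to an error $\epsilon$, at a loss of order $\epsilon/(1-\gamma)$.

Their argument compares the rewards of a fixed policy in two nearby models. Such comparisons have since been made tight for Markov decision processes (Lobel and Parr, 2024), and the observation perturbations tolerated by a given controller have been studied algorithmically (Kraske et al., 2026). The error in such a comparison does not decrease when more actions are allowed. A second approach is to sample $m$ actions per observation from an optimal policy, as for sparse strategies in games (Althöfer, 1994). A birthday estimate bounds its loss by $O(1/(m(1-\gamma)^2))$, which takes no advantage of an accurate channel.

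Can one benefit from an accurate channel and from additional actions at the same time? We show that the two gains multiply, and that the horizon enters only through $\epsilon/(1-\gamma)$. We also construct POMDPs showing that the resulting trade-off is optimal in a wide range of parameters.

## 2 POMDPs and supports of optimal policies

We first fix the notation.

**Definition 1.** A *POMDP* $(\mathcal W,\mathcal S,\mathcal A,\alpha,\beta,R)$ has finite sets of world states, observations and actions, a transition kernel $\alpha(w'|w,a)$, an observation channel $\beta(s|w)$, and a reward $R(w,a)$. We write $\operatorname{osc}R=\max R-\min R\le2\|R\|_\infty$.

**Definition 2.** A *policy* assigns to each observation $s$ a distribution $\pi(\cdot|s)$ in the simplex $\Delta_{\mathcal A}$. For a fixed starting distribution $\mu$ and $\gamma\in[0,1)$, it generates a process $(W^t,S^t,A^t)_t$ with *discounted reward*
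$$\mathcal R_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,R(W^t,A^t).$$
The *loss* of $\pi$ is $\mathcal R^*_\gamma-\mathcal R_\gamma(\pi)$, where $\mathcal R_\gamma^*=\max_\pi\mathcal R_\gamma(\pi)$.

Throughout, $\epsilon\in[0,1]$ and $\beta'$ is a channel with
$$\|\beta(\cdot|w)-\beta'(\cdot|w)\|_{TV}\le\epsilon\qquad\text{for all }w\in\mathcal W.\tag{1}$$
We put
$$M_s=\{w:\beta'(s|w)>0\},\qquad d_s=|M_s|,\qquad d=\max_sd_s,\qquad x=\frac{\epsilon}{1-\gamma}.$$
The case $d=1$ includes the channels of perturbed block MDPs (Song et al., 2025).

**Definition 3.** A *misreading* is a time $t$ with $W^t\notin M_{S^t}$. Let $\ell_s(w)=\beta(s|w)\mathbf 1[w\notin M_s]$. The discounted numbers of misreadings, at $s$ and in total, are
$$N_s(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E\,\ell_s(W^t),\qquad N(\pi)=\sum_sN_s(\pi).$$

By (1), $\sum_s\ell_s(w)\le\epsilon$, and hence $N(\pi)\le x$. Our starting point is Theorem 5 of Rauh et al. (2021), whose case $\epsilon=0$ is due to Montúfar and Rauh (2017).

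**Theorem 4.** *Assume (1) and $d_s\ge1$ for all $s$. Some policy with $|\operatorname{supp}\pi(\cdot|s)|\le d_s$ for all $s$ has loss at most $2x\|R\|_\infty$.*

This theorem cannot certify an accuracy better than order $x$, and it gives no information when $x\ge1$.

## 3 Additional actions and localization of nearly optimal policies

Our main result removes both restrictions by allowing $m$ more actions. Let
$$\varphi=\varphi(d,m)=\frac{\sqrt{\min\{d,m\}}}{m}\,\ln\Big(e+\frac dm\Big).$$

**Theorem 5.** *Assume (1). For every integer $m\ge1$ there is a policy $\pi$ with $|\operatorname{supp}\pi(\cdot|s)|\le d_s+m$ for all $s$ and*
$$\mathcal R^*_\gamma-\mathcal R_\gamma(\pi)\le\min\Big\{\frac{\epsilon}{1-\gamma+\gamma\epsilon},\ C\,(x+x^2)\,\varphi(d,m)\Big\}\operatorname{osc}R,$$
*where $C$ is an absolute constant. One can take $C=6400$.*

The first term has the form found by Lobel and Parr (2024), and it ensures that the bound is never worse than Theorem 4. Our contribution is the second term, whose constant we have not optimized. For $x\le1$, doubling the number of actions from $d$ to $2d$ lowers the bound from $O(x)$ to $O(x/\sqrt d)$. For bounded $d$ and any $x$, loss $\eta\operatorname{osc}R$ is reached with $O(1+(x+x^2)/\eta)$ actions, however long the horizon is.

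We derive Theorem 5 from a statement about arbitrary policies, in which only the misreadings that the policy actually encounters are counted.

**Theorem 6.** *Assume (1) and $3200(1+x)^2\varphi\le1$. For every policy $\pi$ there is a policy $\pi'$ with $|\operatorname{supp}\pi'(\cdot|s)|\le d_s+m$ for all $s$ and*
$$\mathcal R_\gamma(\pi')\ge\mathcal R_\gamma(\pi)-3200\,(1+x)\,\varphi\,N(\pi)\operatorname{osc}R.$$

The rate $1/m$, the square root and the term $x^2$ are all necessary.

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Let $x>0$, and let $d,m,t\ge1$ be integers with $m\le(2d)^t$. For every $\gamma$ sufficiently close to $1$ there are a POMDP with $0\le R\le1$, a starting distribution, and a channel $\beta'$ satisfying (1) with $\epsilon=(1-\gamma)x$ and $\max_sd_s=d$, such that every policy with at most $d+m$ actions per observation has loss at least*

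*(a) $\displaystyle c\,\frac xm\max\Big\{1,\frac{\sqrt{\min\{d,m\}}}{t}\Big\}$ if $x\le1$;*

*(b) $\displaystyle c\min\Big\{1,\frac{x^2}m\Big\}$ if $x\ge1$.*

Consider the worst case over all models and discount factors with given $x,d,m$ and $\operatorname{osc}R\le1$. By Theorems 5 and 7, the least attainable loss is $\Theta(\min\{1,(x+x^2)/m\})$ for bounded $d$. It is $\Theta(x\sqrt d/m)$ for $x\le1$ and $d\le m\le(2d)^t$ with $t$ fixed. For $x\le1$ and arbitrary $d,m$, the two bounds differ by a factor $O(\ln(d+m))$.

The next section contains the proofs.

## 4 Proofs of the upper and lower bounds

By an affine change of the reward, we may assume $0\le R\le1$ and replace $\operatorname{osc}R$ by $1$. Let $V^\pi(w)\in[0,1]$ denote the discounted reward of $\pi$ from the starting state $w$.

**Lemma 8.** *Some policy with $|\operatorname{supp}\pi(\cdot|s)|\le\max\{1,d_s\}$ for all $s$ has loss at most $\epsilon/(1-\gamma+\gamma\epsilon)\le\min\{1,x\}$.*

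*Proof.* Stop the process, with no further reward, at the first misreading. The value $v^\pi$ of the stopped process is the fixed point of the monotone contraction
$$(B_\pi v)(w)=\sum_{s:\,w\in M_s}\beta(s|w)\sum_a\pi(a|s)\,Q_v(w,a),$$
where $Q_v(w,a)=(1-\gamma)R(w,a)+\gamma\sum_{w'}\alpha(w'|w,a)v(w')$. We have $0\le v^\pi\le V^\pi\le1$. Subtracting the two Bellman equations shows that $\zeta=\max_w(V^\pi-v^\pi)(w)$ satisfies $\zeta\le\epsilon+(1-\epsilon)\gamma\zeta$. Thus $\zeta\le\epsilon/(1-\gamma+\gamma\epsilon)$.

We use Lemma 5 of Montúfar and Rauh (2017): given $k\ge1$ linear forms and $p\in\Delta_{\mathcal A}$, there is a point of $\Delta_{\mathcal A}$ with at most $k$ nonzero entries at which none of the forms is smaller than at $p$. Let $\pi$ be optimal. For each $s$, apply this to $\pi(\cdot|s)$ and the forms $Q_{v^\pi}(w,\cdot)$, $w\in M_s$. If $d_s=0$, choose any single action. The resulting policy $\pi'$ satisfies $B_{\pi'}v^\pi\ge v^\pi$, so $V^{\pi'}\ge v^{\pi'}\ge v^\pi\ge V^\pi-\zeta$. □

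The next lemma is a Carathéodory theorem for nonlinear maps. Its error depends only on second derivatives. The idea of spreading a perturbation over the kernel of a few constraints comes from discrepancy-based rounding (Lovett and Meka, 2015; Bansal, 2019). Second-order conditions for concave penalties were used to establish sparsity by Chen et al. (2010).

**Lemma 9.** *Let $r\ge3$ and $k\ge1$ be integers, and let $F$ be a $C^2$ map from a neighborhood of $\Delta_{\mathcal A}$ in $\mathbb R^{\mathcal A}$ to $\mathbb R^{r-2}$. Let $p^\circ\in\Delta_{\mathcal A}$, let $h\in(0,\infty)^{\mathcal A}$ satisfy $h\cdot p^\circ=1$, and let $B>0$. Put*
$$\theta(k)=\min\Big\{\frac1{\sqrt k},\frac{1+\sqrt r}k\Big\},\qquad E=7B\,\theta(k)\ln\Big(9+\frac{4r}k\Big).$$
*Suppose that $\|\partial_a\partial_bF(p)\|_1\le Bh_ah_b$ for all $a,b$ and all $p\in\Delta_{\mathcal A}$ with $\|F(p)-F(p^\circ)\|_1\le E$. Then some $p\in\Delta_{\mathcal A}$ satisfies $|\operatorname{supp}p|\le r+k$ and $\|F(p)-F(p^\circ)\|_1\le E$.*

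*Proof.* We smooth the distance by setting
$$\Gamma(p)=\sum_i\sqrt{(F_i(p)-F_i(p^\circ))^2+\eta^2}\ \ge\ \|F(p)-F(p^\circ)\|_1,$$
with $\eta>0$ so small that $\Gamma(p^\circ)\le E/70$. Let $X=\{p\in\Delta_{\mathcal A}:h\cdot p=1\}$. For $j\ge0$ define
$$k_j=2^jk,\qquad\lambda_j=2B\theta(k_j),\qquad\phi_j(z)=z\ln\Big(1+\frac4{k_jz}\Big),\qquad\Phi_j(p)=\sum_a\phi_j(h_ap_a),$$
with $\phi_j(0)=0$. The function $\phi_j$ is continuous and nonnegative, and for $z>0$,
$$-z\phi_j''(z)=(1+k_jz/4)^{-2}\ge1-k_jz/2.\tag{2}$$
If $p\in X$ has at most $r+2k_j$ nonzero entries, Jensen's inequality with weights $h_ap_a$ gives
$$\Phi_j(p)\le\ln\Big(1+\frac{4(r+2k_j)}{k_j}\Big)\le\ln\Big(9+\frac{4r}k\Big).\tag{3}$$
Also $\theta(k_j)\le2^{-j/2}\theta(k)$, so that $\sum_j\lambda_j\le6.9\,B\theta(k)$.

Choose $J$ with $r+k_J\ge|\mathcal A|$ and set $p^J=p^\circ$. For $j<J$, let $p^j$ minimize $\Gamma+\lambda_j\Phi_j$ on the compact set $X$. We show by downward induction that
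$$\Gamma(p^j)\le\Gamma(p^\circ)+\ln\Big(9+\frac{4r}k\Big)\sum_{i=j}^{J-1}\lambda_i\le E,\qquad|\operatorname{supp}p^j|\le r+k_j.$$
Both claims hold for $j=J$, and the case $j=0$ proves the lemma.

Assume the claims for $j+1$. Minimality gives $\Gamma(p^j)\le\Gamma(p^{j+1})+\lambda_j\Phi_j(p^{j+1})$, so the first claim follows from (3). In particular, the bound on the second derivatives applies at $p=p^j$.

Suppose that $Z=\operatorname{supp}p$ has more than $r+k_j$ elements. Write $z_a=h_ap_a$, so that $\sum_az_a=1$. To $u\in\mathbb R^Z$ associate the direction $\delta_a=u_a\sqrt{z_a}/h_a$, extended by zero outside $Z$. Let $U$ be the space of all $u$ for which
$$F'(p)\delta=0,\qquad\sum_a\delta_a=0,\qquad h\cdot\delta=0.$$
It has codimension at most $r$, and hence dimension $n>k_j$.

For $u\in U$, the point $p+\tau\delta$ lies in $X$ when $|\tau|$ is small. The second derivative of the objective along this line is nonnegative at $\tau=0$. Since $F'(p)\delta=0$, this says
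$$\sum_{a,b\in Z}\delta_a\delta_b\;\xi\cdot\partial_a\partial_bF(p)\ \ge\ -\lambda_j\sum_{a\in Z}u_a^2z_a\phi_j''(z_a).$$
Here $\xi\in[-1,1]^{r-2}$ is the gradient of the smoothed norm at $F(p)-F(p^\circ)$, which does not depend on $u$.

Sum this inequality over an orthonormal basis of $U$, and let $\Pi$ be the orthogonal projection onto $U$. Using (2), $0\le\Pi_{aa}\le1$ and $\operatorname{tr}\Pi=n$, we obtain
$$B\sum_{a,b}\sqrt{z_az_b}\,|\Pi_{ab}|\ \ge\ \lambda_j\Big(n-\frac{k_j}2\Big)\ >\ Bn\,\theta(k_j).\tag{4}$$
By Cauchy–Schwarz, the sum on the left is at most the Frobenius norm $\|\Pi\|_F=\sqrt n$. Writing $\Pi=I-(I-\Pi)$ shows that it is also at most $1+\|I-\Pi\|_F\le1+\sqrt r$. Thus it is at most $n\theta(n)\le n\theta(k_j)$, which contradicts (4). □

We apply this to one observation at a time. We cut the trajectory whenever $s$ is observed in a state of $M_s$, and we freeze the frequencies of these visits. The pieces then depend nonlinearly on $\pi(\cdot|s)$ only through misreadings.

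**Lemma 10.** *Assume $0\le R\le1$ and $1600(1+x)^2\varphi\le1$. For every policy $\pi$ and observation $s$ there is a policy $\pi'$ that differs from $\pi$ only at $s$, has $|\operatorname{supp}\pi'(\cdot|s)|\le d_s+m$, and satisfies*
$$|\mathcal R_\gamma(\pi')-\mathcal R_\gamma(\pi)|\le1600\,(1+x)\,\varphi\,N_s(\pi).$$

*Proof.* Measures on $\mathcal W$ are row vectors and functions are column vectors. Inequalities and absolute values are entrywise. Let $p^\circ=\pi(\cdot|s)$, and let $\pi_p$ be $\pi$ with this distribution replaced by $p$. Put $\ell=\ell_s$ and $\sigma=\beta(s|\cdot)-\ell$, with diagonal matrices $D_\ell$ and $D_\sigma$. Note that $\sigma$ vanishes outside $M_s$. Define
$$T_a(w,w')=\gamma\alpha(w'|w,a),\qquad u_a(w)=(1-\gamma)R(w,a),$$
and $T(p)=\sum_ap_aT_a$, $u(p)=\sum_ap_au_a$. The other observations contribute
$$T_*(w,\cdot)=\sum_{s'\ne s,\,a}\beta(s'|w)\pi(a|s')T_a(w,\cdot),\qquad u_*(w)=\sum_{s'\ne s,\,a}\beta(s'|w)\pi(a|s')u_a(w).$$
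For $p\in\Delta_{\mathcal A}$, the matrix $K(p)=T_*+D_\ell T(p)$ is nonnegative with row sums $\gamma(1-\sigma)$. Hence $G=G(p)=(I-K(p))^{-1}$ is smooth near $\Delta_{\mathcal A}$. On $\Delta_{\mathcal A}$ it satisfies
$$G\ge0,\qquad G\ell\le x,\qquad G\big(\sigma+(1-\gamma)(1-\sigma)\big)=1.\tag{5}$$

*Step 1: the map $F$.* Let $\rho(w)=\sum_t\gamma^t\Pr(W^t=w)$ under $\pi$, and let $\nu=\rho D_\sigma$. Keeping $\nu$ fixed, define
$$\begin{aligned}y(p)&=(\mu+\nu T(p))\,G(p),&f(p)&=y(p)D_\sigma,\\ g(p)&=\nu u(p)+y(p)\big(u_*+D_\ell u(p)\big),&n(p)&=y(p)\ell.\end{aligned}$$
The vector $f$ is supported on $M_s$, so we may regard $F=(f,\,g,\,n/(1+x))$ as a map to $\mathbb R^{d_s+2}$. The equation $\rho=\mu+\rho K(p^\circ)+\nu T(p^\circ)$ gives $y(p^\circ)=\rho$. Therefore $f(p^\circ)=\nu$ and $n(p^\circ)=N_s(\pi)$.

Let $V=V^{\pi_p}$ and $Q=u(p)+T(p)V\in[0,1]^{\mathcal W}$. The Bellman equation reads
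$$(I-K(p))V=u_*+D_\ell u(p)+D_\sigma Q.$$
Multiplying by $y(p)$ and using $T(p)V=Q-u(p)$ yields $\mu V=g(p)+(f(p)-\nu)Q$. Consequently,
$$|\mathcal R_\gamma(\pi_p)-\mathcal R_\gamma(\pi)|\le\|F(p)-F(p^\circ)\|_1.\tag{6}$$

*Step 2: second derivatives.* Let $\xi=(\xi_f,\xi_g,\xi_n)$ have entries in $[-1,1]$, and extend $\xi_f$ by zero outside $M_s$. Then
$$\xi\cdot F(p)=\xi_g\,\nu u(p)+(\mu+\nu T(p))\,v(p),$$
where $v$ solves
$$(I-K(p))\,v=D_\sigma\xi_f+\xi_g\big(u_*+D_\ell u(p)\big)+\frac{\xi_n\ell}{1+x}.$$
Since $0\le u_*+D_\ell u(p)\le(1-\gamma)(1-\sigma)$, (5) gives $|v|\le2$. Differentiating the equation for $v$ once and twice gives
$$\partial_av=GD_\ell(T_av+\xi_gu_a),\qquad\partial_a\partial_bv=GD_\ell(T_a\partial_bv+T_b\partial_av).$$
Hence $|\partial_av|\le2G\ell\le2x$ and $|\partial_a\partial_bv|\le4x\,G\ell$. Now
$$\partial_a\partial_b(\xi\cdot F)=\nu T_a\partial_bv+\nu T_b\partial_av+(\mu+\nu T(p))\,\partial_a\partial_bv,$$
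and maximizing over $\xi$ shows
$$\|\partial_a\partial_bF(p)\|_1\le2\nu T_aG\ell+2\nu T_bG\ell+4x\,n(p).$$

Let $G_*=(I-T_*)^{-1}$, so that $0\le G_*\le G$. Put $\kappa_a=\nu T_aG_*\ell\ge0$, which does not depend on $p$. From $G=G_*+G_*D_\ell T(p)G$ and (5) we get $G\ell\le(1+x)G_*\ell$. Therefore
$$\|\partial_a\partial_bF(p)\|_1\le2(1+x)\big(\kappa_a+\kappa_b+2n(p)\big).\tag{7}$$
Moreover, $\kappa\cdot p^\circ\le y(p^\circ)\ell=N_s(\pi)$.

*Step 3: sparsification.* Fix $L>N_s(\pi)$. Set $\tilde h_a=2+\kappa_a/L$ and $h=\tilde h/(\tilde h\cdot p^\circ)$, and note that $\tilde h\le3h$. We apply Lemma 9 with
$$r=d_s+4\le5d,\qquad k=m-4,\qquad B=18(1+x)L.$$
Since $\varphi\ge1/m$, our assumption gives $m\ge1600$, and so $k\ge0.95m$. Thus $\theta(k)\le4\sqrt{\min\{d,m\}}/m$ and $9+4r/k\le9+22d/m\le(e+d/m)^3$. It follows that
$$E\le7\cdot18\cdot4\cdot3\,(1+x)\varphi L\le1600(1+x)\varphi L\le\frac L{1+x}.$$
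If $\|F(p)-F(p^\circ)\|_1\le E$, then $n(p)\le N_s(\pi)+(1+x)E\le2L$. For such $p$, (7) and $\tilde h\ge2$ give
$$\|\partial_a\partial_bF(p)\|_1\le2(1+x)L(\tilde h_a+\tilde h_b)\le2(1+x)L\,\tilde h_a\tilde h_b\le Bh_ah_b.$$
Lemma 9 and (6) now provide $p$ with at most $d_s+m$ nonzero entries that changes the reward by at most $1600(1+x)\varphi L$. The distributions with at most $d_s+m$ nonzero entries form a compact set, so we may let $L\downarrow N_s(\pi)$. □

Changing the policy at one observation can increase the number of misreadings at the others. We account for this by including their future cost in the reward.

*Proof of Theorem 6.* Write $\mathcal S=\{1,\dots,n\}$ and $\lambda=3200(1+x)\varphi$. Then $\lambda x\le1$, so the rewards
$$R_i(w,a)=R(w,a)+\frac{\lambda}{1-\gamma}\Big(\epsilon-\sum_{s>i}\ell_s(w)\Big),\qquad0\le i\le n,$$
take values in $[0,2]$. The discounted reward belonging to $R_i$ is
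$$J_i=\mathcal R_\gamma+\lambda x-\lambda\sum_{s>i}N_s.$$
Start with $\pi_0=\pi$. Obtain $\pi_i$ from $\pi_{i-1}$ by applying Lemma 10 to the reward $R_i/2$ and the observation $i$. Then
$$J_i(\pi_i)\ge J_i(\pi_{i-1})-\lambda N_i(\pi_{i-1})=J_{i-1}(\pi_{i-1}).$$
The policy $\pi_n$ has the required supports, and $J_n(\pi_n)\ge J_0(\pi)$ is the required inequality. □

*Proof of Theorem 5.* Lemma 8 gives the first bound. If $3200(1+x)^2\varphi\le1$, the second follows from Theorem 6 for an optimal policy, since $N\le x$. Otherwise, the policy from Lemma 8 has loss at most
$$\min\{1,x\}\le\frac{2x}{1+x}\le6400\,x(1+x)\varphi.$$
The better of the policies found satisfies both bounds. □

For the lower bound we need a quadratic form with bounded entries that is strongly negative on a subspace of small codimension. We use the standard construction of nearly orthogonal vectors from the bound of Weil (1948): if $P$ is prime and $g\in\mathbb F_P[z]$ has degree $k$ with $1\le k<P$, then $|\sum_{z\in\mathbb F_P}\exp(2\pi\mathrm i\,g(z)/P)|\le(k-1)\sqrt P$.

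**Lemma 11.** *Let $m\le(2d)^t$ and $n=6m$. There are an integer $r\ge0$ with $2r\le\min\{d-1,m\}$, vectors $f_1,\dots,f_r\in[-1,1]^n$, a matrix $K\in[-1,1]^{n\times n}$, and a number $\Lambda\in[1,m]$ with $\Lambda\ge\sqrt{\min\{d,m\}}/(40t)$, such that*
$$\delta^\top K\delta\le\sum_{i=1}^r(f_i\cdot\delta)^2-\Lambda\|\delta\|_2^2\qquad\text{for all }\delta\in\mathbb R^n.$$

*Proof.* Let $d_0=\min\{d,m\}$. If $\sqrt{d_0}\le40t$, take $r=0$, $K=-I$ and $\Lambda=1$.

Otherwise, Bertrand's postulate gives a prime $P\in[d_0/10,d_0/5]$, and $P>160t^2$. Since $n\le6(2d_0)^t\le(120P)^t\le P^{2t}$, there are distinct polynomials $g_1,\dots,g_n$ over $\mathbb F_P$ of degree at most $2t<P$ with zero constant term. Put $r=2P$, so that $2r\le d_0-1$. Let $f_1(a),\dots,f_r(a)$ be the real and imaginary parts of the numbers $\exp(2\pi\mathrm i\,g_a(z)/P)$, $z\in\mathbb F_P$.

The matrix $\sum_if_if_i^\top$ has diagonal entries $P$. By Weil's bound for $g_a-g_b$, its other entries have absolute value at most $2t\sqrt P$. Take
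$$K=\frac1{2t\sqrt P}\Big(\sum_if_if_i^\top-PI\Big),\qquad\Lambda=\frac{\sqrt P}{2t}.\qquad\square$$

*Proof of Theorem 7.* Assume $\gamma\ge1/2$ and $\epsilon=(1-\gamma)x\le1$.

*The common construction.* There are $n$ *ordinary* actions, $j$ *keys*, and a *pause* action. Exactly $d$ states, called *aliased*, emit the observation $s_0$ under both channels. Under $\beta'$, every other state emits its own private observation. The channel $\beta$ is the same, except that certain *noisy* states, which are not aliased, emit $s_0$ with probability $\epsilon$. There are two absorbing states $\top$ and $\bot$. The reward is $1$ in $\top$ and in the noisy states, and $0$ elsewhere.

The process begins with a corridor of $j$ aliased states. In the $i$th of these, key $i$ advances and all other actions leave the state unchanged. The corridor leads to an aliased *gate*, which is the starting state if $j=0$. At the gate, non-ordinary actions lead to $\bot$. In all later aliased or noisy states, they leave the state unchanged.

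Consider a policy with at most $d+m$ actions at $s_0$. Let $\omega$ be its probability of an ordinary action at $s_0$, and let $q$ be the conditional distribution of that action. If $\omega=0$ or a key is omitted, the reward is zero, which satisfies the final upper bounds below. We may therefore assume $\omega>0$ and
$$|\operatorname{supp}q|\le d+m-j.\tag{8}$$

Suppose that the policy pauses at private observations. In the noisy states, the number $T\ge1$ of steps up to the next ordinary action is then geometric, with
$$\mathbb E\gamma^T=\psi_\omega:=\frac{\gamma\omega x}{1+\gamma\omega x}.$$
In both constructions, noisy states lead only to noisy or absorbing states. Let $\tau\in\{1,2,\dots,\infty\}$ be the index of the ordinary action that leads to $\bot$, with $\tau=\infty$ if there is none. Its law depends on $q$ but not on $\omega$, and the value of the noisy state is $1-\mathbb E\psi_\omega^\tau$. The expression $\omega(1-\psi_\omega^\tau)=(\gamma x)^{-1}\sum_{i=1}^\tau\psi_\omega^i$ increases with $\omega$. Writing $\psi=\psi_1$, we get
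$$\omega\,(1-\mathbb E\psi_\omega^\tau)\le1-\mathbb E\psi^\tau.\tag{9}$$

We compare with a *reference policy* that pauses at private observations. At $s_0$ it has $\omega=1-\sqrt{1-\gamma}$, and it is uniform within the ordinary actions and within the non-ordinary actions. Its expected time in the corridor is $j(j+1)/\sqrt{1-\gamma}$. So its loss of reward in the corridor and at the gate tends to zero as $\gamma\to1$.

*Part (a).* Take $n,r,f_i,K,\Lambda$ from Lemma 11, and let $j=d-1-2r$. Let $u$ be the uniform distribution on the ordinary actions, and put $\delta=q-u$ and $Y=\sum_i(f_i\cdot\delta)^2$. By (8), $|\operatorname{supp}q|\le m+1+2r\le3m$, so
$$\|\delta\|_2^2=\|q\|_2^2-\frac1n\ge\frac1{6m}.\tag{10}$$
At the gate, an ordinary action $a$ leads with equal probabilities to a noisy state $w_a$ or to a *hub*.

In $w_a$, an ordinary action $b$ leads to $\bot$ with probability
$$\frac34-\frac{(e_a-u)^\top K(e_b-u)}{80}\in[0.7,\,0.8],$$
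and to $\top$ otherwise. Here $e_a$ is the $a$th unit vector. If the policy pauses at the private observation, the value of $w_a$ is at least $1-\psi_\omega\ge1/2$. An ordinary action has continuation value at most $0.3$, so pausing is optimal there. By (9), the value of this branch, averaged over $a\sim q$ and multiplied by $\omega$, is at most
$$1-\frac{3\psi}4+\frac\psi{80}\,\delta^\top K\delta.$$

The hub branch is a version of the two-coin procedure (see Gonçalves et al., 2017). It contains a row of $2r$ aliased test states $(i,\pm)$, $1\le i\le r$. An ordinary action $a$ passes the test $(i,\pm)$ with probability $\frac12\pm\frac14(f_i(a)-f_i\cdot u)$. A failure returns to the hub, and passing all tests leads to $\top$. Regardless of the action, the hub starts the row with probability $1/2$, moves to $\bot$ with probability $4^{-r}/2$, and otherwise stays. For $r=0$, starting the row means moving to $\top$.

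A run through the row succeeds with probability $4^{-r}z$, where
$$z=\prod_i\Big(1-\frac{(f_i\cdot\delta)^2}4\Big)\le e^{-Y/4}.$$
The value of the hub is at most the probability of reaching $\top$ from it, which is
$$\frac z{1+z}\le\frac12-\frac{1-z}4\le\frac12-\frac{\min\{1,Y\}}{20}.$$
Adding the two branches gives
$$2\mathcal R_\gamma(\pi)\le\frac32-\frac{3\psi}4-\Big[\frac{\min\{1,Y\}}{20}-\frac\psi{80}\,\delta^\top K\delta\Big].$$
We have $x/3\le\psi\le1/2$. If $Y\ge1$, the bracket is at least $1/40$, because $\delta^\top K\delta\le\|\delta\|_1^2\le4$. If $Y\le1$, Lemma 11 and (10) show that it is at least $\psi\Lambda/(480m)$. In both cases,
$$2\mathcal R_\gamma(\pi)\le\frac32-\frac{3\psi}4-\frac{x\Lambda}{1440\,m}.$$

The reference policy has $\delta=0$, and its expected time in the hub and the tests stays bounded as $\gamma\to1$. Twice its reward is therefore $\frac32-\frac{3\psi}4+o(1)$. For $\gamma$ close to $1$, every policy satisfying the support restriction has loss at least $x\Lambda/(3000m)$, which proves (a).

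*Part (b).* Let $j=d-1$. By (8), $|\operatorname{supp}q|\le k:=m+1$. The noisy states are the subsets $Z\subseteq\{1,\dots,n\}$, and ordinary actions at the gate lead to $\emptyset$. In state $Z$, an ordinary action $b$ leads to $\bot$ if $b\in Z$, and to $Z\cup\{b\}$ otherwise.

Whatever the policy does at private observations, it reaches $\bot$ no later than the first repetition among the ordinary actions played at $s_0$ in noisy states. By (9), its reward is at most $1-\mathbb E\psi^\tau$, where $\tau$ is the index of the first repetition in an independent sequence drawn from $q$. Maclaurin's inequality gives the birthday bound
$$\Pr(\tau>i)\le\prod_{l=0}^{i-1}\Big(1-\frac lk\Big)_+\le e^{-i(i-1)/(2k)}.$$
Take $i=\lceil x\rceil+1\le3x$. Then $\psi^i\ge e^{-i/(\gamma x)}\ge e^{-6}$. So the reward is at most $1-\zeta$, where
$$\zeta=e^{-6}\big(1-e^{-x^2/(4m)}\big).$$

As $\gamma\to1$, the reward of the reference policy tends to $1-\mathbb E(x/(1+x))^\tau$, where now $\tau$ is the first repetition among uniform draws from $n$ elements. Fix $n$ so large that this limit exceeds $1-\zeta/3$. For $\gamma$ close to $1$, the loss is then at least $\zeta/2$, which proves (b). □

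## 5 Discussion

We have quantified how the loss caused by observation noise decreases when a memoryless policy may use more actions. About $d_s$ actions serve to balance the visits to the states compatible with $s$, and the remaining ones reduce the effect of misreadings. The policy depends on the true channel $\beta$, and the proof does not give an efficient way to compute it.

Some cases remain open. For $x\le1$, a logarithmic gap remains when $m$ is much smaller than $d$ or superpolynomial in $d$. For large $x$, we have not determined the optimal dependence on $d$. Finally, the lower bounds take $\gamma$ close to $1$ depending on $d$, $m$ and $x$, so better estimates may hold for short horizons.
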